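\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\TM}{\mathsf{M}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\pairs}{par}
\DeclareMathOperator{\irr}{irr}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\load}{load}

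\title{Reliable Transmission of Independent Sources over the Degraded Multiple-Access Relay Channel Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lossless transmission of two sources over discrete memoryless multiple-access relay channels (MARCs) and multiple-access broadcast relay channels (MABRCs) is studied. With one source, matching single-letter conditions are known whenever the channel is physically degraded or the relay is required to decode. We prove that with two sources no algorithm decides whether reliable transmission is possible. This holds even if the sources are independent and uniform, there is no side information, the channel is physically degraded, and the relay's input does not affect its own observation. On this class of channels, with alphabets that are finite but part of the input, the sum-capacity cannot be approximated to within any additive constant. It therefore has no finite-letter formula with computably bounded auxiliary alphabets. The proof combines a rigidity property of relay codes, established here, with the undecidability of subgroup tests due to Bowen, Chapman, Lubotzky and Vidick.
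\end{abstract}

\section{Introduction}

In the multiple-access relay channel (MARC), two transmitters reach one destination with the assistance of a relay \cite{KGG}. In the multiple-access broadcast relay channel (MABRC), the relay must recover both sources as well. Murin, Dabora and G\"und\"uz \cite{MDG12}, \cite{MDG13}, \cite{MDG14} asked which sources can be sent losslessly over these channels. They gave sufficient conditions based on decode-and-forward (DF) relaying, and necessary conditions that do not match them in general.

With a single source the answer is known. Cover and El Gamal \cite{CE79} showed that DF achieves the capacity of the physically degraded relay channel. G\"und\"uz and Erkip \cite{GE07} found matching conditions, with arbitrary side information, when the relay is required to decode. This result serves as the single-source benchmark in \cite[Remark 6]{MDG12}.

Two obstacles to a two-source version are well known. One is source correlation, which is already difficult for the multiple-access channel (MAC) \cite{CES80}, \cite{Dueck}. The other is that a general relay need not decode. Both disappear when independent sources are sent over a MABRC or a physically degraded MARC. What remains is a combination of two solved problems, the MAC and the degraded relay channel. Its known inner and outer bounds differ mainly in the input distributions they allow. For the Gaussian version, Sankar, Mandayam and Poor \cite{SMP} showed that DF achieves the sum-capacity in several cases, including the symmetric one.

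Uncomputability has been proved for other models, among them finite-state channels \cite{EPG} and Gaussian networks with many relays \cite{Wyd}, and solvability of network coding problems is undecidable \cite{Li}. The closest result is due to Peng, as reported in \cite[Section 1]{Wyd}: the capacity of the general three-node relay channel cannot be approximated to within one bit. That result carries over to the general MARC by silencing one transmitter. It does not reach degraded MARCs or MABRCs, because there silencing a transmitter leaves a problem with a single-letter solution.

\subsection*{Main Contributions}

We show that the two-source problem has no computable solution, even after both obstacles are removed. From a Turing machine we construct a physically degraded MARC and two independent uniform sources. If the machine halts, the sources can be sent to both the relay and the destination. If it does not, the sum-capacity falls short of their entropy by any prescribed number of bits.

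The difficulty comes from what the relay knows before it decodes. It may know a function of the two forthcoming channel inputs without knowing either of them. We build a channel on which the relay must predict such a function in nearly every channel use. The main technical result (Proposition~\ref{prop:rigid}) is that in any high-rate code, linear or not, the relay's predictions follow a fixed family of permutations of the time indices. The rate at the destination then measures how well these permutations pass a subgroup test.

The hardness of subgroup tests is due to \cite{BCLV}, \cite{BCV}, building on \cite{MIP}. It was applied to quantum capacity in \cite{QC}. The benefit of decoding sums of channel inputs is familiar from computation coding \cite{NG}. The Fourier step in our proof follows the analysis of linearity and long-code tests in \cite{BCHKS}, \cite{Hastad}.

Section~\ref{sec:model} defines the model. Section~\ref{sec:example} exhibits the prediction effect in a small example. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:disc} discusses its scope, and Section~\ref{sec:concl} concludes.

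\section{Notations and System Model}\label{sec:model}

Logarithms are to base $2$, $h(\cdot)$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. Boldface letters denote sequences over a whole block. The signs $\pm1$ are treated as real numbers or as elements of $\F_3$, as the context requires. Sign vectors are multiplied coordinatewise.

We use the model of \cite{MDG12} without side information. The channel $p(y,y_3|x_1,x_2,x_3)$ is memoryless and has finite alphabets. Transmitter $i=1,2$ maps $n$ samples $S_i^n$ of a finite memoryless source to $X_i^n$. The relay sends $X_{3,t}=f_{3,t}(Y_3^{t-1})$ at time $t$. In the MARC, the pair $(S_1^n,S_2^n)$ is estimated from $Y^n$. In the MABRC it is also estimated from $Y_3^n$. The sources can be \emph{reliably transmitted} if some sequence of codes has error probability tending to zero. Replacing the sources by independent uniform messages defines achievable rate pairs $(R_1,R_2)$ and the sum-capacity $C_\Sigma$ in the usual way.

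We call the channel a \emph{cascade} if
\begin{equation}\label{eq:cascade}
p(y,y_3|x_1,x_2,x_3)=p(y_3|x_1,x_2)\,p(y|y_3,x_3).
\end{equation}
A cascade is physically degraded, and its relay observes the output of an ordinary MAC. For every code on a cascade, $(S_1^n,S_2^n)-Y_3^n-Y^n$ is a Markov chain. The relay can therefore decode whenever the destination can, and the MARC and MABRC problems coincide. Channels given to or produced by an algorithm are described by tables of rational transition probabilities.

\section{Suboptimality of Decode-and-Forward for DM MABRCs}\label{sec:example}

Let $X_1=(U,A)$, $X_2=(V,B)$ and $X_3=(G,T)$, where $T\in\{0,1,2,3\}$ and the other components are bits. Let
\begin{equation}\label{eq:example}
Y_3=(U\oplus V,\,A),\qquad
Y=\begin{cases}T,& G=A\oplus B,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
The relay's data symbol $T$ gets through only if it predicts $A\oplus B$.

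\begin{proposition}\label{prop:example}
On the MABRC \eqref{eq:example} the rate pair $(1,1)$ is achievable. However, for every finite random variable $Q$ such that $X_1$ and $X_2$ are independent given $(Q,X_3)$,
\[
\min\{I(X_1,X_2;Y_3|Q,X_3),\,H(Y)\}<1.96 .
\]
\end{proposition}

\begin{proof}
Send fresh bits $U_t,V_t$, and repeat the previous ones as $A_t=U_{t-1}$ and $B_t=V_{t-1}$. The relay sets $G_t=U_{t-1}\oplus V_{t-1}$, which it has already received. At time $t$ it learns $U_{t-1}$, hence $V_{t-1}$, and it forwards both in $T_{t+1}$.

For the bound, let $p=\Pr(G\ne A\oplus B)$. Given $(Q,X_3)$, the bits $A$ and $B$ are independent and $G$ is fixed. The prediction thus fails with at least the conditional probability of the less likely value of $A$. If $p\le0.37$, concavity gives $H(A|Q,X_3)\le h(0.37)$, so the first term is at most $1+h(0.37)<1.96$. Otherwise $\Pr(Y=0)\ge0.37$ and $H(Y)\le h(0.37)+0.63\log3<1.96$.
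\end{proof}

For independent sources, the bound applies to \cite[Theorem 1]{MDG12} with $Q=(V_1,V_2)$ and to \cite[Theorem 2]{MDG12} with $Q=(S_1,S_2)$. Both theorems therefore miss two independent sources of entropy $0.99$, which can be reliably transmitted. The next section adds random fading to this example and makes the channel a cascade.

\section{Undecidability for Degraded MARCs and MABRCs}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an algorithm that, given a Turing machine $\TM$ and an integer $\Delta\ge1$, outputs a cascade channel \eqref{eq:cascade} and positive integers $r_1,r_2$ with the following properties.
\begin{enumerate}
\item[(a)] If $\TM$ halts, then independent sources uniform on $\{0,1\}^{r_1}$ and $\{0,1\}^{r_2}$ can be reliably transmitted over the MABRC. In particular $C_\Sigma\ge r_1+r_2$.
\item[(b)] If $\TM$ does not halt, then $C_\Sigma\le r_1+r_2-\Delta$. Moreover, no independent sources with $H(S_1)+H(S_2)\ge r_1+r_2-\Delta$ can be reliably transmitted, even over the MARC.
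\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
On the class of cascade channels:
\begin{enumerate}
\item[(i)] Reliable transmissibility of independent uniform sources is undecidable, and no algorithm approximates $C_\Sigma$ to within any fixed additive constant.
\item[(ii)] If an algorithm produces from each channel a sequence of rational upper bounds $F_1,F_2,\dots$ on $C_\Sigma$, then $\inf_iF_i-C_\Sigma$ is unbounded over the class.
\end{enumerate}
\end{corollary}

The rest of this section contains the proofs.

\subsection{Subgroup tests and wirings}

Consider the free group on a finite nonempty set $\mathcal G$, with identity $1$. A \emph{test} consists of a finite set $\mathcal K$ of group elements and a family $\mathcal A$ of subsets of $\mathcal K$. In an action of the group on a finite set, a point $x$ is \emph{good} if $\{\gamma\in\mathcal K:\gamma x=x\}\in\mathcal A$. The following is the only nonstandard result that we import.

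\begin{proposition}[{\cite[Definition 7.1, Theorem 7.3]{BCLV}, \cite[Theorem 2.31]{BCV}}]\label{prop:AL}
From a Turing machine $\TM$ one can compute $\mathcal G$, a test, and a rational $\epsilon\in(0,1]$ with the following properties. If $\TM$ halts, there is an action on a nonempty finite set in which every point is good. Otherwise, in every action on a finite set, at least a fraction $\epsilon$ of the points are not good.
\end{proposition}

The tests in \cite{BCLV} apply one of finitely many challenges, chosen at random, to the stabilizer of a random point. To obtain the form above, let $\mathcal K$ collect all the words queried, and let $\mathcal A$ consist of the subsets that pass every challenge of positive probability. The rejection probability is at most the fraction of points that are not good.

Fix such a test. Let $\cB$ be a ball around $1$, of radius at least one, that contains $\mathcal K$. For $s\in\mathcal G$ put $\cB_s=\{\gamma\in\cB:s\gamma\in\cB\}$, and note that $1\in\cB_s$. Fix a set of $|\cB|$ \emph{colors}. A \emph{pattern} is a map $P$ from $\cB$ to the colors such that
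\[
\{\gamma\in\mathcal K:P(\gamma)=P(1)\}\in\mathcal A .
\]

We introduce a finite set of \emph{ports}, each having a \emph{type}:
\begin{itemize}
\item a port $[\gamma]$ of type $\ast$, for each $\gamma\in\cB$;
\item ports $[\gamma,s,1]$ and $[\gamma,s,2]$ of types $(s,1)$ and $(s,2)$, for each $s\in\mathcal G$ and $\gamma\in\cB_s$;
\item a port $[\gamma,a]$ of type $a$, for each $\gamma\in\cB$ and each color $a$.
\end{itemize}
Number the ports $j=1,\dots,k$, and write $c(j)$ for the type of port $j$.

A \emph{link} joins a first port to a second port. Links are grouped into classes. Each $s\in\mathcal G$ has three classes, indexed by $\gamma\in\cB_s$, with links
\[
\big([\gamma],[\gamma,s,1]\big),\qquad \big([\gamma,s,1],[\gamma,s,2]\big),\qquad \big([\gamma,s,2],[s\gamma]\big),
\]
respectively. One more class, the color class, has a link $([\gamma],[\gamma,P(\gamma)])$ for each $\gamma\in\cB$. The second port of a color link depends on the pattern $P$ in use. Let $L\le2k$ be the number of links, and let $\Pi\ge1$ be the number of unordered pairs of links in the same class.

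From now on, $O(x)$ denotes a quantity of absolute value at most $x$ times a constant computable from $k$ alone. Every such constant comes from finitely many explicit estimates. None depends on the blocklength, on the code, or on the parameters $m,\eta$ introduced below.

For a given $n$, a \emph{vertex} is a pair $(c,i)$ of a type and an index $i\in[n]$. A \emph{slot} is a pair $(t,j)$ of a time $t\in[n]$ and a port. A \emph{wiring} of size $n$ consists of permutations $\sigma_1,\dots,\sigma_k$ of $[n]$ and patterns $P_1,\dots,P_n$. It attaches slot $(t,j)$ to vertex $(c(j),\sigma_j(t))$.

A wiring defines a loopless multigraph on the vertices. For each time $t$ and each link, read under $P_t$, one edge joins the vertices attached to the two ports of that link at time $t$. Let $\pairs$ be the number of unordered pairs of parallel edges. Call $t$ \emph{irregular} if some $\gamma$ has $P_t(\gamma)=P_t(1)$ but $\sigma_{[\gamma]}(t)\ne\sigma_{[1]}(t)$. Let $\irr$ be the number of irregular times.

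\begin{lemma}\label{lem:wiring}
If $\TM$ halts, then for some $n$ there is a wiring of size $n$ with $\pairs=\Pi n$ and $\irr=0$. Otherwise, every wiring of every size $n$ satisfies $\pairs\le(\Pi-\epsilon)n+\irr$.
\end{lemma}

\begin{proof}
The types of the two ends of an edge determine its class, so parallel edges belong to the same class. As $t$ varies, the first end of a link $\ell$ runs once through all vertices of one type, and this type is the same throughout the class. Let $f_\ell$ map the first end to the second end. Then
\begin{equation}\label{eq:par}
\Pi n-\pairs=\sum_{\{\ell,\ell'\}}|\{v:f_\ell(v)\ne f_{\ell'}(v)\}|,
\end{equation}
where the sum is over pairs of links in the same class.

Suppose $\TM$ halts, and take an action on $[n]$ in which all points are good. The graph joining $x$ to $\gamma x\ne x$, for $\gamma\in\cB$, has degree less than $|\cB|$. It therefore has a proper coloring $\col$ with our colors. Put $P_t(\gamma)=\col(\gamma t)$, and put $\sigma_j(t)=\gamma t$ for every port $j$ whose first label is $\gamma$. Then $P_t(\gamma)=P_t(1)$ exactly when $\gamma t=t$. Hence $P_t$ is a pattern and $\irr=0$. All links in a class have the same map $f_\ell$, so $\pairs=\Pi n$.

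Now take any wiring. Call the map $f_\ell$ of the link with $\gamma=1$ the reference map of its class. The three reference maps of $s$ are bijections, and their composition is a permutation $\pi_s$ of the vertices of type $\ast$. These permutations define an action on $n$ points. The reference map of the color class assigns to each such point $x$ a color $\col(x)$, namely the type of its image.

Call $t$ clean if it is not irregular and each of its edges agrees with the reference map of its class. By \eqref{eq:par}, at most $\Pi n-\pairs+\irr$ times are not clean. For a clean $t$, let $x_\gamma$ be the vertex attached to $(t,[\gamma])$. Then $x_{s\gamma}=\pi_sx_\gamma$ for $\gamma\in\cB_s$, and induction on word length gives $x_\gamma=\gamma x_1$ on $\cB$. Also $P_t(\gamma)=\col(x_\gamma)$. Thus $\gamma x_1=x_1$ implies $P_t(\gamma)=P_t(1)$, and the converse holds because $t$ is not irregular. Since $P_t$ is a pattern, $x_1$ is good. Distinct times give distinct points $x_1$. If $\TM$ does not halt, at least $\epsilon n$ times are therefore not clean.
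\end{proof}

If no pattern exists, Lemma~\ref{lem:wiring} shows that $\TM$ does not halt. In that case we output a channel with constant outputs and $r_1=r_2=\Delta$. We assume from now on that patterns exist.

\begin{lemma}\label{lem:cycles}
Retain each edge of a wiring of size $n$ independently with probability $\eta\le1/(2L)$. Let $\cyc$ be the dimension over $\F_2$ of the cycle space of the retained multigraph. Then $\E\cyc=\eta^2\pairs+O(\eta^3n)$.
\end{lemma}

\begin{proof}
There are at most $kn$ vertices. Each link contributes at most one edge at any vertex, so degrees are at most $L$. The dimension $\cyc$ is at most the number of retained cycles, with parallel pairs counted as cycles of length two. Hence $\E\cyc\le\eta^2\pairs+kn\sum_{i\ge3}(L\eta)^i$.

Conversely, if $x$ edges are retained between two given vertices, they contribute
\[
\max\{x-1,0\}\ge\binom x2-\binom x3
\]
independent cycles. There are at most $L^3n$ triples of parallel edges, so $\E\cyc\ge\eta^2\pairs-\eta^3L^3n$.
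\end{proof}

We also use the following fact. If the vertices carry independent uniform signs, then the sign products along a fixed set of edges have joint entropy equal to the number of those edges minus the dimension of their cycle space. Indeed, both quantities equal the rank of the incidence matrix over $\F_2$.

\subsection{Channel construction}

The parameters are an integer $m\ge1$ and a rational $\eta\in(0,1/(2L)]$. Define weights
\[
d_j=2^j,\qquad d(c)=\sum_{j:\,c(j)=c}d_j,\qquad d=\sum_jd_j ,
\]
and put $\beta=m\log3$ and $b=\beta d$. The channel inputs are
\[
X_1=(U,A,P,D),\qquad X_2=(V,B),\qquad X_3=(\Lambda,G,T).
\]
Their components are as follows:
\begin{itemize}
\item $U$ and $V$ have a component $U_c,V_c\in\F_3^{md(c)}$ for each type $c$;
\item $A$, $B$ and $G$ have a component $A_j,B_j,G_j\in\F_3^{md_j}$ for each port $j$;
\item $P$ is a pattern, $D$ has a sign $D_\ell$ for each link, and $\Lambda$ has a sign $\Lambda_j$ for each port;
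\item $T\in\F_3^{2md}$ is the relay's data symbol.
\end{itemize}
Thus each of $U,V,A,B$ has $2^b$ possible values, and $T$ has $2^{2b}$.

In each use the channel independently draws a uniform \emph{fading} sign $\Phi_c$ for each type, a uniform vector $\Theta_j\in\F_3^{md_j}$ for each port, and a set $J$ that contains each link independently with probability $\eta$. The relay observes
\begin{equation}\label{eq:Y3}
Y_3=\big(Z,\ A,\ \Phi,\ P,\ D,\ \Theta,\ (\langle\Theta_j,B_j\rangle)_j\big),\qquad Z_c=U_c+\Phi_cV_c .
\end{equation}
We say that \emph{the check passes} if
\begin{subequations}\label{eq:check}
\begin{align}
&\langle\Theta_j,\,A_j+\Lambda_jB_j-G_j\rangle=0\quad\text{for every port }j,\label{eq:checkA}\\
&\Lambda_{[\gamma]}=\Lambda_{[1]}\quad\text{whenever }P(\gamma)=P(1).\label{eq:checkB}
\end{align}
\end{subequations}
The destination observes $Y=(Y',J,Y'')$. Here $Y'=T$ if the check passes, and $Y'=0$ otherwise. The component $Y''$ lists the sign
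\begin{equation}\label{eq:Ysmall}
D_\ell\,\Lambda_j\Lambda_{j'}
\end{equation}
for each $\ell\in J$, where $j,j'$ are the ports of $\ell$ under $P$. Since $Y$ is a function of $(Y_3,X_3,J)$, the channel is a cascade.

The relay chooses which combination $A_j\pm B_j$ to predict. Its choices act as noise in \eqref{eq:Ysmall}, so the rate carried by $D$ is large when these choices are redundant.

\subsection{Encoding and decoding}

\begin{proposition}\label{prop:ach}
If $\TM$ halts, the MABRC achieves a rate pair $(b+\rho_0,\,b)$ with $\rho_0\ge\eta^2\Pi-O(\eta^3)$.
\end{proposition}

\begin{proof}
Take the wiring of Lemma~\ref{lem:wiring}, of size $n_0$. Transmission takes place in blocks of $n_0$ uses, and pattern $P_t$ is sent at position $t$ of every block. Split $U_c$, $V_c$ and $Z_c$ into segments, one of length $md_j$ for each port $j$ of type $c$.

\emph{1) Encoding:} In each block, $U$ and $V$ carry fresh message symbols at rate $b$ each. At position $t$, the inputs $A_j$ and $B_j$ repeat segment $j$ of $U_{c(j)}$ and $V_{c(j)}$ from position $\sigma_j(t)$ of the preceding block.

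\emph{2) Relaying:} The relay sets $G_j$ to segment $j$ of $Z_{c(j)}$, and $\Lambda_j$ to $\Phi_{c(j)}$, both taken from that same earlier position. Then $A_j+\Lambda_jB_j=G_j$. Condition \eqref{eq:checkB} holds because $\irr=0$, so every check passes. In the first block we use $A=B=G=0$ and $\Lambda=1$.

\emph{3) Decoding:} Each $\sigma_j$ is a permutation, so during one block the relay receives all the symbols $U$ of the preceding block. It recovers $V$ from $Z$ and forwards both through $T$ in the following block. The two extra blocks at the end cost no rate asymptotically.

From the second block on, the map from a block of $D$'s to a block of $(J,Y'')$'s is a memoryless channel. Its noise consists of the products of the preceding block's fading signs along the retained edges. With uniform inputs, its mutual information is $\E\cyc$. By Lemma~\ref{lem:cycles} and the channel coding theorem, transmitter 1 can send an additional message at any rate below $\eta^2\Pi-O(\eta^3)$. The relay sees $D$ directly and decodes this message too.
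\end{proof}

\subsection{Rigidity of high-rate codes}

Fix any code of blocklength $n$ for independent finite random variables $M_1,M_2$, and write $M=(M_1,M_2)$. Assume that
\begin{equation}\label{eq:assume}
H(M)\ge2nb,\qquad H(M|Y^n)\le n .
\end{equation}
The fading sequence $\bPhi$ has one sign $\Phi_v$ per vertex $v=(c,t)$. The relay's sequence $\bLam$ has one sign $\Lambda_e$ per slot $e=(t,j)$. We call $(M,\bTh)$ the \emph{environment}. Once it is fixed, $\bLam$ is a function of $\bPhi$.

\begin{proposition}\label{prop:rigid}
Under \eqref{eq:assume}, one can associate with each environment a wiring of size $n$, whose patterns are those sent by transmitter 1, and signs $\zeta_e$, with the following property. If
\[
\Lambda^\circ_{(t,j)}=\zeta_{(t,j)}\,\Phi_{(c(j),\sigma_j(t))},
\]
then the expected number of slots with $\Lambda_e\ne\Lambda_e^\circ$ is $O(n/m)$.
\end{proposition}

The proof has five parts. Order the slots by time and then by port. Put $d_e=d_j$ for $e=(t,j)$, and $d_v=d(c)$ for $v=(c,t)$. For a sign vector indexed by slots or by vertices, let $\wt$ be the total weight of its negative coordinates. In both cases the total weight of all coordinates is $nd$.

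\subsubsection{Entropy estimates}
Let $p_t$ be the probability that the check fails at time $t$. Then
\[
2nb-n\le I(M;Y^n)\le H(Y^n)\le\sum_t\big(1+2b(1-p_t)+2L\big),
\]
and therefore
\begin{equation}\label{eq:fail}
\sum_tp_t\le(L+1)n/b=O(n/m).
\end{equation}
Let $E_e=A_e+\Lambda_eB_e-G_e$ be the prediction error, and let $E_t$ collect the errors at time $t$. The vectors $\Theta_j$ at time $t$ are independent of the inputs at time $t$, so $p_t\ge\frac23\Pr(E_t\ne0)$. Since $H(E_t)\le1+b\Pr(E_t\ne0)$, we obtain $H(\mathbf E)=O(n)$.

Define the \emph{record}
\[
\Omega=\big(\bPhi,\ \mathbf P,\ \mathbf D,\ (\langle\Theta_e,B_e\rangle)_e,\ \bLam,\ \mathbf E\big).
\]
It satisfies $H(\Omega)=O(n)$, with no factor of $m$. The sequence $Y_3^{t-1}$ is a function of $(\bZ,\bTh,\Omega)$ and the symbols $A$ sent before time $t$. By causality of the relay,
\begin{equation}\label{eq:predict}
A_e+\Lambda_eB_e=G_e+E_e\quad\text{is a function of }(A_{<e},\bZ,\bTh,\Omega).
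\end{equation}
Applying \eqref{eq:predict} slot by slot shows that $\bA$ and $\bB$ determine each other given $(\bZ,\bTh,\Omega)$.

\begin{lemma}\label{lem:entropy}
Each of $H(\bA)$, $H(\bB)$, $H(\bU)$, $H(M_1)$ and $H(M_2)$ equals $nb+O(n)$.
\end{lemma}

\begin{proof}
Degradedness gives $H(M|Y_3^n)\le n$, and $\bTh$ is independent of $M$. Hence
\[
2nb\le H(M)\le n+H(\bZ)+H(\Omega)+H(\bA|\bZ,\bTh,\Omega)\le2nb+O(n).
\]
As $H(\bZ)\le nb$, we get $H(\bB|\bZ,\bTh,\Omega)=H(\bA|\bZ,\bTh,\Omega)\ge nb-O(n)$. This proves the claim for $\bA$ and $\bB$. The claim for the messages follows from $H(M_1)\ge H(\bA)$, $H(M_2)\ge H(\bB)$ and the upper bound on $H(M)$.

Finally, $(\bU,M_2,\bTh,\Omega)$ determines $\bZ$ and $\bB$, and hence $\bA$. Thus $H(\bA)=H(\bA|M_2,\bTh)\le H(\bU)+H(\Omega)$.
\end{proof}

\subsubsection{Coupled runs}
We now run the same code several times on one probability space. Let $M_1',M_2'$ be copies of $M_1,M_2$, with the four messages and $\bTh$ mutually independent. Primes mark the inputs generated by the copies. A \emph{coupling} consists of either
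\begin{itemize}
\item $q=2$ runs, both with messages $(M_1,M_2)$; or
\item $q=4$ runs, with messages $(M_1,M_2)$, $(M_1',M_2)$, $(M_1,M_2')$, $(M_1',M_2')$, in this order.
\end{itemize}
All runs use the same $\bTh$. Run $r$ has its own fading $\bPhi^{(r)}$, which is uniform and independent of the messages and $\bTh$. The joint law of the fadings is otherwise arbitrary and may depend on the messages and $\bTh$.

Each run has the law of the original code, so the estimates above apply to it. Let $\Xi$ consist of $\bTh$ and the records of all runs. The records have total entropy $O(n)$. Therefore
\begin{equation}\label{eq:cheap}
H(N|\Xi)\ge H(N)-O(n)\quad\text{for every function $N$ of the messages.}
\end{equation}

\begin{lemma}\label{lem:upper}
In every coupling,
\[
\E\wt\Big(\prod_{r=1}^q\bLam^{(r)}\Big)\le\E\wt\Big(\prod_{r=1}^q\bPhi^{(r)}\Big)+O(n/m).
\]
\end{lemma}

\begin{proof}
For signs $x_1,\dots,x_q$, consider the following $q$ linear forms in $q$ variables over $\F_3$:
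\[
(u+x_1v,\ u+x_2v)\qquad\text{or}\qquad(u+x_1v,\ u'+x_2v,\ u+x_3v',\ u'+x_4v').
\]
Their rank is $q-1$ if $\prod_rx_r=1$, and $q$ otherwise.

Let $\bZ^\star$ collect the sequences $\bZ^{(r)}$ of all runs. Let $\bX^\star$ collect the $q$ sequences $\bA,\bB$ (and $\bA',\bB'$ if $q=4$). Applying the rank formula at each vertex gives
\[
H(\bZ^\star|\Xi)\le(q-1)nb+\beta\,\E\wt\Big(\prod_r\bPhi^{(r)}\Big).
\]
By \eqref{eq:predict}, the forms with $x_r=\Lambda_e^{(r)}$ take known values on $X^\star_e$ once $(X^\star_{<e},\bZ^\star,\Xi)$ is given. This leaves $3^{md_e}$ possibilities if $\prod_r\Lambda_e^{(r)}=1$, and one possibility otherwise. The chain rule yields
\[
H(\bX^\star|\bZ^\star,\Xi)\le nb-\beta\,\E\wt\Big(\prod_r\bLam^{(r)}\Big).
\]
The two left-hand sides add up to at least $H(\bX^\star|\Xi)$. This is at least $qnb-O(n)$, by independence of the messages, Lemma~\ref{lem:entropy} and \eqref{eq:cheap}. Dividing by $\beta$ completes the proof.
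\end{proof}

\subsubsection{A reverse inequality}
Lemma~\ref{lem:upper} would allow $\bLam$ to be constant. The next lemma excludes this.

\begin{lemma}\label{lem:lower}
In a coupling with $q=4$ and $\prod_r\bPhi^{(r)}=-1$ at every vertex,
\[
\E\wt\Big(\prod_{r=1}^4\bLam^{(r)}\Big)\ge nd-O(n/m).
\]
\end{lemma}

\begin{proof}
Let $\boldsymbol\chi=\bPhi^{(1)}\bPhi^{(2)}$ and define, vertex by vertex,
\[
\boldsymbol\Psi=\bU+\boldsymbol\chi\bU'+\bPhi^{(1)}\bV .
\]
The hypothesis gives $\bPhi^{(3)}+\boldsymbol\chi\bPhi^{(4)}=0$, and so
\[
\boldsymbol\Psi=\bZ^{(1)}+\boldsymbol\chi\bU'=\bU+\boldsymbol\chi\bZ^{(2)}=\bZ^{(3)}+\boldsymbol\chi\bZ^{(4)}+\bPhi^{(1)}\bV .
\]
Thus, given $\Xi$, each of the following determines $\boldsymbol\Psi$:
\[
K_1=(\bZ^{(1)},M_1'),\qquad K_2=(\bZ^{(2)},M_1),\qquad K_3=(\bZ^{(3)},\bZ^{(4)},M_2).
\]

Put $X_e=(A_e,A'_e,B_e)$. The pair $(\bX,\boldsymbol\Psi)$ is a function of $(M_1,M_1',M_2,\Xi)$, so $H(\bX,\boldsymbol\Psi|\Xi)\le3nb+O(n)$. Also $H(\boldsymbol\Psi|\Xi)\ge H(\bU|M_1',M_2,\Xi)\ge nb-O(n)$, by Lemma~\ref{lem:entropy} and \eqref{eq:cheap}. Hence
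\begin{equation}\label{eq:psiupper}
H(\bX|\boldsymbol\Psi,\Xi)\le2nb+O(n).
\end{equation}

Next we claim that
\begin{equation}\label{eq:Kr}
H(\bX|K_r,\Xi)\ge nb-O(n),\qquad r=1,2,3 .
\end{equation}
For $r=1,2$, this follows from $H(\bX|\Xi)\ge3nb-O(n)$ and $H(K_r)\le2nb+O(n)$. For $r=3$, run 3 shows that $(\bA,K_3,\Xi)$ determines $\bB'$. The claim then follows from $H(\bX,\bB'|\Xi)\ge4nb-O(n)$ and $H(K_3)\le3nb+O(n)$.

Fix a slot $e$ and a value $\xi$ of $\Xi$. This fixes the signs $\lambda_r=\Lambda_e^{(r)}$. By \eqref{eq:predict}, when $X_{<e}$ is known,
\begin{itemize}
\item $K_1$ determines $A_e+\lambda_1B_e$ and $A'_e$;
\item $K_2$ determines $A'_e+\lambda_2B_e$ and $A_e$;
\item $K_3$ determines $B_e$, $A_e+\lambda_3B'_e$ and $A'_e+\lambda_4B'_e$, and hence $\lambda_3A_e-\lambda_4A'_e$.
\end{itemize}
So $(X_{<e},K_r)$ determines $X_e$ modulo the subspace $\delta_r\otimes\F_3^{md_e}$, where
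\[
\delta_1=(\lambda_1,0,-1),\qquad\delta_2=(0,\lambda_2,-1),\qquad\delta_3=(\lambda_3,\lambda_4,0).
\]
In particular, the quantity
\[
g_{e,r}(\xi)=\beta d_e-H(X_e|X_{<e},K_r,\Xi=\xi)
\]
is nonnegative. By \eqref{eq:Kr} and the chain rule, $\sum_{e,r}\E\,g_{e,r}(\Xi)=O(n)$.

The vectors $\delta_1,\delta_2$ are always linearly independent. The determinant of $\delta_1,\delta_2,\delta_3$ is $\lambda_1\lambda_4+\lambda_2\lambda_3$, which is nonzero in $\F_3$ exactly when $\prod_r\lambda_r=1$. Let $\mathcal J=\{1,2,3\}$ in that case, and $\mathcal J=\{1,2\}$ otherwise. Extend $(\delta_r)_{r\in\mathcal J}$ to a basis of $\F_3^3$, and let $N_1,N_2,N_3\in\F_3^{md_e}$ be the coordinates of $X_e$ in this basis.

For $r\in\mathcal J$, the pair $(X_{<e},K_r)$ determines $\boldsymbol\Psi$ and the two coordinates $N_{-r}$ other than $N_r$. Consequently
\begin{align*}
H(X_e|X_{<e},\boldsymbol\Psi,\Xi=\xi)
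&\ge\sum_{r\in\mathcal J}H(N_r|N_{-r},X_{<e},\boldsymbol\Psi,\Xi=\xi)\\
&\ge\sum_{r\in\mathcal J}H(X_e|X_{<e},K_r,\Xi=\xi)
\ \ge\ |\mathcal J|\,\beta d_e-\sum_{r=1}^3g_{e,r}(\xi).
\end{align*}
Averaging over $\xi$ and summing over $e$ gives
\[
H(\bX|\boldsymbol\Psi,\Xi)\ge3nb-\beta\,\E\wt\Big(\prod_r\bLam^{(r)}\Big)-O(n).
\]
Comparison with \eqref{eq:psiupper} proves the lemma.
\end{proof}

\subsubsection{Each choice copies one fading sign}
Take four runs in which $\bPhi^{(1)},\bPhi^{(2)},\bPhi^{(3)}$ are independent and uniform, and $\bPhi^{(4)}=\bPhi^{(1)}\bPhi^{(2)}\bPhi^{(3)}\mathbf N$. Here $\mathbf N$ consists of independent signs of mean $\rho$, and all these choices are independent of each other, of the messages and of $\bTh$.

Condition on the messages and $\bTh$. Then $\Lambda_e^{(r)}$ is a $\pm1$-valued function $f_{e,r}$ of $\bPhi^{(r)}$. Let $\hat f_{e,r}(\cI)$ be its Fourier coefficient at a set $\cI$ of vertices. Orthogonality of characters gives
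\[
\varphi_e(\rho):=\E\Big[\prod_r\Lambda_e^{(r)}\,\Big|\,M_1,M_1',M_2,M_2',\bTh\Big]
=\sum_{\cI}\rho^{|\cI|}\prod_{r=1}^4\hat f_{e,r}(\cI).
\]
Note that $\sum_ed_e\E\varphi_e(\rho)=nd-2\,\E\wt(\prod_r\bLam^{(r)})$. Apply Lemma~\ref{lem:upper} with $\rho=\frac12$, where $\E\wt(\mathbf N)=nd/4$, and Lemma~\ref{lem:lower} with $\rho=-1$. Together they give
\begin{equation}\label{eq:fourier}
\sum_ed_e\,\E\big[\varphi_e(\tfrac12)-\tfrac12\varphi_e(-1)\big]\ge nd-O(n/m).
\end{equation}

Let $\alpha_e=\max_v|\hat f_{e,1}(\{v\})|$, which is a function of the environment $(M,\bTh)$. By Parseval's identity and the Cauchy--Schwarz inequality, the sum of $|\prod_r\hat f_{e,r}(\cI)|$ over all $\cI$ is at most $1$. Its part over singletons is at most $\alpha_e$. The number $2^{-i}-\frac12(-1)^i$ equals $1$ for $i=1$, and has absolute value at most $\frac58$ for every other integer $i\ge0$. Therefore
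\[
\varphi_e(\tfrac12)-\tfrac12\varphi_e(-1)\le\tfrac58+\tfrac38\alpha_e ,
\]
and \eqref{eq:fourier} implies $\sum_ed_e\E(1-\alpha_e)=O(n/m)$.

Let $v(e)$ attain the maximum in $\alpha_e$, and let $\zeta_e$ be the sign of that coefficient, with ties broken by a fixed rule. Both depend only on the environment. Given the environment, $\Lambda_e$ differs from $\zeta_e\Phi_{v(e)}$ with probability $(1-\alpha_e)/2$. Hence
\begin{equation}\label{eq:dictator}
\E\,|\{e:\Lambda_e\ne\zeta_e\Phi_{v(e)}\}|=O(n/m).
\end{equation}

\subsubsection{The copied signs form a wiring}
Say that slot $e$ points to $v(e)$, and put $\load(v)=\sum_{e:v(e)=v}d_e$. Let $\mathcal O$ be the set of vertices with $\load(v)>d_v$. Couple two runs by obtaining $\bPhi^{(2)}$ from $\bPhi^{(1)}$ through a sign change on $\mathcal O$. This is a valid coupling, because $\mathcal O$ depends only on the environment.

The sign $\zeta_e\Phi_{v(e)}$ changes at every slot that points into $\mathcal O$. By \eqref{eq:dictator}, applied to both runs, and by Lemma~\ref{lem:upper},
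\[
\E\sum_{v\in\mathcal O}\load(v)-O(n/m)\le\E\wt(\bLam^{(1)}\bLam^{(2)})\le\E\sum_{v\in\mathcal O}d_v+O(n/m).
\]
Since $\sum_v\load(v)=nd=\sum_vd_v$, it follows that $\E\sum_v|\load(v)-d_v|=O(n/m)$. Loads are integers, so the number $n_1$ of vertices with $\load(v)\ne d_v$ satisfies $\E n_1=O(n/m)$.

Call a vertex \emph{perfect} if exactly one slot of each port of its type points to it, and no other slot does. Let $k(v)$ be the number of ports of the type of $v$, and let $k'(v)$ be the number of slots pointing to $v$. Both sum to $kn$ over all vertices.

The binary expansion of $d_v$ has $k(v)$ terms. It is the unique shortest way to write $d_v$ as a sum of powers of two, since two equal terms can always be merged. The port weights are distinct powers of two. Thus a vertex with $\load(v)=d_v$ has $k'(v)\ge k(v)$, with equality only if it is perfect. The other $n_1$ vertices contribute at least $-kn_1$ to $\sum_v(k'(v)-k(v))=0$. Hence at most $(k+1)n_1$ vertices are not perfect.

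For each port $j$, the slots $(t,j)$ that point to perfect vertices define an injection from a set of times to the indices of vertices of type $c(j)$. It omits at most $(k+1)n_1$ times. Extend it to a permutation $\sigma_j$. Then $v(t,j)=(c(j),\sigma_j(t))$ for all but at most $k(k+1)n_1$ slots. Together with \eqref{eq:dictator}, this proves Proposition~\ref{prop:rigid}. \hfill$\square$

\subsection{Converse}

\begin{proposition}\label{prop:conv}
If $\TM$ does not halt, every code satisfying \eqref{eq:assume} has
\[
\tfrac1nI(M;Y^n)\le2b+\eta^2(\Pi-\epsilon)+O(\eta^3+m^{-1/2}).
\]
\end{proposition}

\begin{proof}
Use the wiring of Proposition~\ref{prop:rigid}. Fix the environment and an irregular time $t$. For some $\gamma$ with $P_t(\gamma)=P_t(1)$, the signs $\Lambda^\circ_{(t,[\gamma])}$ and $\Lambda^\circ_{(t,[1])}$ come from distinct vertices. They differ with probability $\frac12$. When they differ, either \eqref{eq:checkB} fails or $\Lambda_e\ne\Lambda^\circ_e$ for some slot at time $t$. By \eqref{eq:fail} and Proposition~\ref{prop:rigid}, $\E\irr=O(n/m)$. Lemma~\ref{lem:wiring} now gives
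\begin{equation}\label{eq:Epar}
\E\pairs\le(\Pi-\epsilon)n+O(n/m).
\end{equation}

The sequence $\bJ$ is independent of $(M,\bTh,\bPhi)$. Since $H(\mathbf Y')\le2nb$ and $H(\mathbf Y''|\bJ)\le\eta Ln$,
\begin{equation}\label{eq:split}
I(M;Y^n)\le2nb+I(M;\mathbf Y''|\bJ)\le2nb+\eta Ln-H(\mathbf Y''|M,\bTh,\bJ).
\end{equation}
Let $\mathbf Y^\circ$ be defined like $\mathbf Y''$, with $\bLam^\circ$ in place of $\bLam$. Given $(M,\bTh,\bJ)$, it lists, up to known signs, the products of the uniform signs $\bPhi$ along the retained edges of the wiring. Hence
\[
H(\mathbf Y^\circ|M,\bTh,\bJ)=\eta Ln-\E\cyc .
\]
Under the same conditioning, $\mathbf Y^\circ$ is a function of $\mathbf Y''$ and $\bLam\bLam^\circ$. Using $h(p)\le2\sqrt p$, the Cauchy--Schwarz inequality and Proposition~\ref{prop:rigid},
\[
H(\bLam\bLam^\circ)\le\sum_eh\big(\Pr(\Lambda_e\ne\Lambda^\circ_e)\big)=O(n/\sqrt m).
\]
So \eqref{eq:split} yields $I(M;Y^n)\le2nb+\E\cyc+O(n/\sqrt m)$. Lemma~\ref{lem:cycles} and \eqref{eq:Epar} finish the proof.
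\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

Put $g=\epsilon\eta^2$. The implied constants are computable. We can therefore compute first $\eta$ and then $m$ so that the error terms in Propositions~\ref{prop:ach} and~\ref{prop:conv} are at most $g/4$.

If $\TM$ halts, the pair $(b+\eta^2\Pi-g/4,\ b)$ is achievable. If it does not, consider a reliable sequence of codes for independent messages or sources, with total entropy per channel use tending to $R>2b$. By Fano's inequality $H(M|Y^n)=o(n)$, so \eqref{eq:assume} holds for large $n$. Proposition~\ref{prop:conv} then gives
\[
R\le2b+\eta^2\Pi-3g/4 .
\]
The right-hand side exceeds $2b$, so this bound also holds when $R\le2b$.

Let the final channel consist of $\nu=\lceil2(\Delta+5)/g\rceil$ independent parallel copies of this channel. It is again a cascade. Running a code on each copy multiplies achievable rates by $\nu$. Conversely, a code of length $n$ for the product is a code of length $\nu n$ for one copy, used $\nu$ times in succession per step. The upper bound is therefore multiplied by $\nu$ as well.

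Compute integers $r_1,r_2$ with
\[
0<\nu(b+\eta^2\Pi-g/4)-r_1<2,\qquad 0<\nu b-r_2<2 .
\]
They are positive, and part (a) follows. Part (b) follows from
\[
r_1+r_2-\Delta>\nu(2b+\eta^2\Pi-g/4)-4-\Delta>\nu(2b+\eta^2\Pi-3g/4).
\]
This proves Theorem~\ref{thm:main}.

A decision procedure for transmissibility, or an approximation of $C_\Sigma$ to within $\Delta/3$, would decide whether $\TM$ halts. This proves Corollary~\ref{cor:main}(i). For (ii), suppose that $\inf_iF_i-C_\Sigma<\Delta$ for all cascades. For the channel of Theorem~\ref{thm:main}, some $F_i$ is then below $r_1+r_2$ exactly when $\TM$ does not halt. The non-halting machines would be recursively enumerable, which is false. \hfill$\square$

\section{Discussion}\label{sec:disc}

\begin{remark}
Consider any expression obtained by optimizing mutual informations over distributions with a prescribed factorization, involving a computably bounded number of letters and computably bounded auxiliary alphabets. Such an expression can be evaluated to any precision. By Corollary~\ref{cor:main}, none equals $C_\Sigma$ on all cascades, or even stays within a constant of it. Hence no refinement of the conditions in \cite{MDG12}, \cite{MDG13}, \cite{MDG14} that stays within this form can determine the sum-capacity of the MABRC. Part (ii) also excludes any computable hierarchy of outer bounds that converges to it. Formulas with unbounded auxiliary alphabets are not excluded.
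\end{remark}

\begin{remark}
The number of sources is the smallest possible. With transmitter 2 removed, the capacity of a cascade is
\[
\max_{p(x_1,x_3)}\min\{I(X_1;Y_3|X_3),\,I(X_1,X_3;Y)\}
\]
by \cite{CE79}. With the relay-to-destination part removed, one is left with the MAC $p(y_3|x_1,x_2)$, whose capacity region is also single-letter. In our construction the relay does decode both messages. What cannot be computed is the value of its partial knowledge before it does so.
\end{remark}

\begin{remark}
Multiplicative approximation is possible, by a standard argument. For a cascade, let $\mathcal R$ be the set of pairs in the capacity region of the MAC $p(y_3|x_1,x_2)$ that also satisfy
\[
R_1\le I(X_1,X_3;Y|X_2,Q),\quad R_2\le I(X_2,X_3;Y|X_1,Q),\quad R_1+R_2\le I(X_1,X_2,X_3;Y|Q)
\]
for some $p(q)p(x_1|q)p(x_2|q)p(x_3|x_1,x_2,q)$ with $|\mathcal Q|\le4$. Every achievable pair lies in $\mathcal R$. This follows from the MAC converse at the relay and the usual cut bounds at the destination, with $Q$ the time index. Conversely, DF achieves $\frac12\mathcal R$. In the first half of the block the relay decodes both messages. In the second half it superimposes a codeword on the codewords of the two transmitters. Thus $C_\Sigma$ lies within a factor of two of a computable quantity, although it is not within any additive constant of one.
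\end{remark}

\begin{remark}
The alphabets in Theorem~\ref{thm:main} grow with $\TM$ and $\Delta$. The theorem rules out an algorithm for the class of cascades. It does not exhibit a single channel whose sum-capacity is a noncomputable number, and it says nothing about Gaussian channels.
\end{remark}

\section{Conclusions}\label{sec:concl}

The matching conditions known for one source and a decoding relay have no computable counterpart for two sources. Reliable transmission over discrete memoryless MARCs and MABRCs is undecidable, already for independent uniform sources, no side information and physically degraded channels. The cause is the relay's ability to predict a function of two inputs that it has not yet decoded. On cascade channels DF achieves at least half of the capacity region. It remains open whether an algorithm can guarantee a better ratio.

\end{document}
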